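# Ordering-Based Causal Structure Learning with K Latent Variables: Sharp Exponents for the Search Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the search space of an ordering-based causal discovery method must be when $p$ variables are observed and at most $K$ are latent. We assume an exact conditional independence oracle, restricted faithfulness, and no selection bias. Without latent variables, the $p!$ permutations suffice. The Sparsest Poset method allows latent variables by searching over all $2^{(1/4+o(1))p^2}$ partial orders, and we show that its map from posets to graphs needs $2^{\Omega(p^2)}$ of them already for $K=1$. We then give a different map, which needs only a permutation and $K$ bits per variable. Finally, we determine how far any such reduction can go. If each candidate is evaluated deterministically with at most $p^c$ tests, for a fixed $c\ge2$, then for $K\le p/2$ the smallest search space has size

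$$2^{(1+o(1))\max\{p\log_2p,\;K(p-K)\}}.$$

To first order in the exponent, $\log_2p$ latent variables therefore cost nothing, and this threshold is sharp.

## 1 INTRODUCTION

Ordering-based methods divide causal structure discovery into two tasks. One searches over a space of combinatorial objects. The other turns each object into a graph using a few conditional independence (CI) tests. For directed acyclic graphs (DAGs) on $p$ variables, the objects are permutations, each is evaluated with one test per pair of variables, and under a weak form of faithfulness the sparsest resulting graph is correct up to Markov equivalence (Raskutti and Uhler, 2018). A search over $2^{\Theta(p^2)}$ graphs thus becomes a search over $2^{O(p\log p)}$ orderings.

Bernstein, Saeed, Squires and Uhler (2020) extended this approach to latent confounders by replacing permutations with partial orders (posets). Their method still uses $O(p^2)$ tests per object, but there are $2^{(1/4+o(1))p^2}$ posets (Kleitman and Rothschild, 1975). The exponent is quadratic again, and it does not depend on the number $K$ of latent variables. Since $K$ is often small (it is 3 in their main experiments), it is natural to ask how much of this growth is needed.

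In this paper, we answer this question to first order in the exponent, for every $K$. We work in the setting of Bernstein et al.: CI tests are exact, the distribution is restricted-faithful to the true graph, and there is no selection bias. Our contributions are as follows:

- We show that their map cannot be restricted to a small family of posets. Already for one latent variable, it needs $2^{p^2/12-O(p)}$ of them.
- We define a map from *labeled permutations*, of which there are $p!\,2^{Kp}$, to graphs. It uses fewer than $p^2$ tests and runs in polynomial time. With at most $K$ latent variables, every sparsest graph in its image is Markov equivalent to the true graph.
- We reduce this space further and prove matching lower bounds for every fixed family of deterministic candidates. If each candidate may use $q$ tests, where $p^2\le q\le 2^{p^{o(1)}}$, then the base-2 logarithm of the optimal size is
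$$(1+o(1))\max\{p\log_2 p,\ \kappa(p-\kappa)\},\qquad \kappa=\min\{K,\lfloor p/2\rfloor\}.$$

The answer is a maximum and not a sum. The reason is that variables with very different sets of confounders cannot lie on a common directed path in the normal form we construct. A model whose labels are expensive to specify therefore has many topological orders.

## 2 PRELIMINARIES AND RELATED WORK

Throughout, $V$ is the set of $p$ observed variables and logarithms are to base 2.

### 2.1 Graphs with Hidden Vertices

We write $\operatorname{pa}$, $\operatorname{ch}$, $\operatorname{an}$ and $\operatorname{de}$ for parents, children, ancestors and descendants, extended to sets by taking unions. A vertex counts as its own ancestor and descendant. A *DMAG* is a maximal ancestral graph whose edges are directed or bidirected (Richardson and Spirtes, 2002). We write $|G|$ for its number of edges. Two DMAGs are *Markov equivalent* if they have the same m-separations.

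A path $\langle i,\dots,k,j\rangle$ with at least three edges and nonadjacent endpoints is *discriminating* for $k$ if all vertices strictly between $i$ and $k$ are colliders on it and parents of $j$. We use four standard facts.

**(F1)** In a DAG, $A$ and $B$ are d-separated given $S$ if and only if $S$ separates them in the moral graph of $\operatorname{an}(A\cup B\cup S)$ (Lauritzen, 1996).

**(F2)** For a DAG $D$ on $V\cup L$, define a graph $M(D)$ on $V$ as follows. Join $i$ and $j$ unless they are d-separated given $(\operatorname{an}_D(\{i,j\})\cap V)\setminus\{i,j\}$. Direct the edge from ancestor to descendant, and make it bidirected if neither endpoint is an ancestor of the other. Then $M(D)$ is a DMAG whose m-separations are the d-separations of $D$ within $V$. Moreover, in any DMAG $H$, nonadjacent $i,j$ are m-separated given $\operatorname{an}_H(\{i,j\})\setminus\{i,j\}$ (Richardson and Spirtes, 2002).

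**(F3)** Two DMAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders, and agree on whether $k$ is a collider on each path that is discriminating for $k$ in both (Spirtes and Richardson, 1996).

**(F4)** Every DAG has a faithful Gaussian distribution (Spirtes, Glymour and Scheines, 2000).

We call the vertices in $L$ *hidden*. A DMAG is *$K$-latent* if it is Markov equivalent to $M(D)$ for some DAG $D$ with at most $K$ hidden vertices. Hidden vertices may have any number of parents and children.

### 2.2 Restricted Faithfulness and the Poset Map

The definitions in this subsection are due to Bernstein et al. (2020). Let $\mathbb P$ be Markov to a DMAG $G^*$. It is *restricted-faithful* to $G^*$ if m-connection of $i$ and $j$ given $S$ implies dependence of $X_i$ and $X_j$ given $X_S$ for three kinds of pairs: adjacent vertices, vertices with a common neighbor, and endpoints of a discriminating path. Faithfulness implies this condition.

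For a poset $\pi$ on $V$, the graph $AG(\pi)$ joins $i$ and $j$ when $X_i$ and $X_j$ are dependent given all other variables below $i$ or $j$. The edge points upward if $i$ and $j$ are comparable, and is bidirected otherwise. If $\tau$ is the ancestral order of $AG(\pi)$, then $G_\pi$ is the maximal closure of $AG(\tau)$. The closure only adds edges. The Sparsest Poset theorem states that, under restricted faithfulness, every sparsest $G_\pi$ is Markov equivalent to $G^*$.

### 2.3 Related Work

Greedy searches over permutations for DAGs were studied by Solus, Wang and Uhler (2021) and by Lam, Andrews and Ramsey (2022). Mokhtarian et al. (2023) search over permutations in the presence of latent variables, using *removable orders*. Each order is evaluated by a constraint-based search for neighbors, which has no polynomial bound on its number of tests in general. For bounded degree and under faithfulness, FCI+ needs only polynomially many tests in total (Claassen, Mooij and Heskes, 2013). We make no assumption on degrees.

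The closest lower bounds are those of Zhang, Shiragur and Uhler (2024) and of Franquesa Monés, Zhang and Uhler (2026). They bound the number of tests made by a single algorithm for DAGs, by hiding a missing edge in a clique. Our hard instances use the same idea with many missing edges. We know of no earlier work that determines the size of the search space in terms of $K$.

## 3 SPARSEST LABELED PERMUTATION

We first show that the poset map gains little from a bound on $K$. We then introduce a normal form for DAGs with hidden vertices and use it to define a new map.

### 3.1 A Lower Bound for the Poset Map

The most direct way to exploit a bound on $K$ would be to keep the map $\pi\mapsto G_\pi$ and discard most posets. The following proposition, proven in Appendix A, shows that the exponent would remain quadratic.

**Proposition 1.** *Let $\mathcal F$ be a family of posets on $V$. Suppose that for every $1$-latent DMAG $G^*$ and every $\mathbb P$ faithful to it, some $\pi\in\mathcal F$ has $G_\pi$ Markov equivalent to $G^*$. Then $\log|\mathcal F|\ge p^2/12-O(p)$.*

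### 3.2 A Normal Form

Fix a set $L$ of $K$ hidden vertices. In a DAG on $V\cup L$, the *label* of $v\in V$ is its set of hidden parents, $\lambda(v):=\operatorname{pa}(v)\cap L$.

**Definition 1.** A DAG on $V\cup L$ is *normal* if its hidden vertices have no parents and the following hold for distinct $u,v,w\in V$.

- **(N1)** If $u\to v$, then $\lambda(u)\cap\lambda(v)=\emptyset$.
- **(N2)** If $w\in\operatorname{an}(v)$ and $\lambda(w)\cap\lambda(v)\neq\emptyset$, then $\lambda(w)\subseteq\lambda(v)$.
- **(N3)** If $w\in\operatorname{an}(v)$, $\lambda(w)\cap\lambda(v)\neq\emptyset$, $u\to w$ and $\lambda(u)\cap\lambda(v)=\emptyset$, then $u\to v$.

**Example 1.** The graph $u\to w\to v$ with a hidden parent of $w$ and $v$ is not normal. Replacing $w\to v$ by $u\to v$ makes it normal and preserves the d-separations within $V$. Labels may also have to grow. Suppose that $\lambda(u)=\{h\}$, $\lambda(w)=\{h,h'\}$, $\lambda(v)=\{h'\}$, and that the only edge within $V$ is $w\to v$. In this case we replace $w\to v$ by $h\to v$.

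Such changes are always possible, and they never require an additional hidden vertex. The proof is in Appendix B.

**Proposition 2.** *Every $K$-latent DMAG is Markov equivalent to $M(D)$ for a normal DAG $D$ on $V\cup L$.*

Removing the parents of hidden vertices is standard (Evans, 2016). The other changes resemble the maximal arid projection of Shpitser, Evans and Richardson (2018). That projection acts on mixed graphs and does not track the number of hidden vertices.

### 3.3 Sparsest Labeled Permutation

A *labeled permutation* is a pair $(\sigma,\lambda)$, where $\sigma$ is a total order on $V$ and $\lambda$ assigns a subset of $L$ to each vertex of $V$. We write $\operatorname{pre}(v)$ for the set of vertices strictly before $v$ in $\sigma$.

A wrong labeled permutation must not produce a graph that is too sparse. To ensure this, say that a DMAG $H$ *passes the check* if, for every nonadjacent pair $i,j$, the variables $X_i$ and $X_j$ are independent given the variables in $\operatorname{an}_H(\{i,j\})\setminus\{i,j\}$. A complete DAG always passes. The next lemma adapts Theorem 1 of Bernstein et al. (2020) to this pairwise condition, and is proven in Appendix C.

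**Lemma 1.** *Let $\mathbb P$ be restricted-faithful to $G^*$. Every DMAG that is Markov equivalent to $G^*$ passes the check. Every DMAG $H$ that passes has $|H|\ge|G^*|$, with equality only if $H$ is Markov equivalent to $G^*$.*

---

**Algorithm 1** (the graph $G_{\sigma,\lambda}$)

**Input:** a labeled permutation $(\sigma,\lambda)$ and a CI oracle for $\mathbb P$.

1. Start with the DAG on $V\cup L$ whose edges are $h\to v$ for $h\in\lambda(v)$.
2. For each $v\in V$ in the order $\sigma$, do the following, computing $\operatorname{ch}$ and $\operatorname{de}$ in the subgraph already built on $\operatorname{pre}(v)$.
   - Let $C_v=\{w\in\operatorname{pre}(v):\lambda(w)\cap\lambda(v)\ne\emptyset\}$ and $T_v=\{w\in C_v:\lambda(w)\not\subseteq\lambda(v)\}$.
   - For each $u\in\operatorname{pre}(v)\setminus(C_v\cup\operatorname{de}(T_v))$, add $u\to v$ if $X_u$ and $X_v$ are dependent given the variables in
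$$S(u,v):=\operatorname{pre}(v)\setminus\Big(\{u\}\cup\operatorname{de}\big(T_v\cup(\operatorname{ch}(u)\cap C_v)\big)\Big).$$
3. Call the resulting DAG $D_{\sigma,\lambda}$.

**Output:** $G_{\sigma,\lambda}:=M(D_{\sigma,\lambda})$ if this graph passes the check, and a fixed complete DAG otherwise.

---

The algorithm runs in time polynomial in $p$ and $K$ and makes at most $p(p-1)$ tests. For $K=0$, step 2 is the map of Raskutti and Uhler (2018). For $K>0$, it removes from the conditioning set the predecessors that could open a path through a hidden parent of $v$. Unlike in $AG(\pi)$, each conditioning set depends on the answers to earlier tests.

**Example 2.** Let $\mathbb P$ be faithful to $1\to2\leftrightarrow3\leftarrow4$, which is not Markov equivalent to any DAG. Take $\sigma=(1,4,2,3)$, $\lambda(2)=\lambda(3)=\{h\}$ and $\lambda(1)=\lambda(4)=\emptyset$. Conditioning on all predecessors would create the false edge $1\to3$. Algorithm 1 has already found $1\to2$, and $2\in C_3$. It therefore uses $S(1,3)=\{4\}$ and omits this edge.

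The following proposition is proven in Appendix C.

**Proposition 3.** *Let $\mathbb P$ be restricted-faithful to $G^*$, and let $D$ be a normal DAG with $M(D)$ Markov equivalent to $G^*$. If $\lambda$ is the labeling of $D$ and $\sigma$ is any topological order of its observed vertices, then $D_{\sigma,\lambda}=D$.*

We can now state our first main result.

**Theorem 1 (Sparsest Labeled Permutation).** *Let $\mathbb P$ be restricted-faithful to a DMAG $G^*$. The minimum of $|G_{\sigma,\lambda}|$ over the $p!\,2^{Kp}$ labeled permutations is at least $|G^*|$, with equality if and only if $G^*$ is $K$-latent. In that case, every minimizing $G_{\sigma,\lambda}$ is Markov equivalent to $G^*$.*

*Proof.* Every $G_{\sigma,\lambda}$ is $K$-latent and passes the check. By Lemma 1, it has at least $|G^*|$ edges, and in case of equality it is Markov equivalent to $G^*$, which is then $K$-latent. Conversely, let $G^*$ be $K$-latent. Propositions 2 and 3 give a pair $(\sigma,\lambda)$ with $M(D_{\sigma,\lambda})$ Markov equivalent to $G^*$. This graph passes the check and has $|G^*|$ edges. ∎

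For example, when $p=50$ and $K=3$, there are fewer than $2^{365}$ labeled permutations and more than $2^{625}$ posets.

## 4 THE SMALLEST SEARCH SPACE

To ask how far Theorem 1 can be improved, we allow the objects being searched to be arbitrary.

**Definition 2.** A *candidate with budget $q$* is a deterministic procedure that makes at most $q$ tests of the form "is $X_i$ independent of $X_j$ given $X_S$?" and returns a DMAG on $V$. Each test may depend on the earlier answers. A nonempty finite set of candidates is a *search space for $K$ latent variables* if, for every $K$-latent $G^*$ and every $\mathbb P$ restricted-faithful to $G^*$, every sparsest graph returned by the candidates is Markov equivalent to $G^*$. We denote by $N(p,K,q)$ the least size of such a set with budget $q$.

Theorem 1 gives $N(p,K,p^2)\le p!\,2^{Kp}$. We improve this in two ways and then prove matching lower bounds.

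### 4.1 Few Latent Variables

Proposition 3 accepts any topological order, so most permutations are redundant. Given a labeling $\lambda$, let $n_v$ be the number of vertices with the same label as $v$, and put $m_v:=(2K+1)n_v$.

**Definition 3.** A labeled permutation $(\sigma,\lambda)$ is *coarse* if there are integers $t_v\in\{1,\dots,m_v\}$ such that $\sigma$ sorts the vertices by $t_v/m_v$, with ties broken by a fixed order on $V$.

Thus the position of a vertex with a rare label is specified with low precision. The following proposition is proven in Appendix D.

**Proposition 4.** *Theorem 1 remains true when the minimum is taken over coarse labeled permutations only. Their number, and hence $N(p,K,p^2)$, is at most*
$$\big(e\,(2K+1)\,(p+2^K)\big)^p.$$

### 4.2 Many Latent Variables

When $K$ is proportional to $p$, Proposition 4 gives the exponent $(1+o(1))Kp$, which is not optimal. Roughly, let $x$ be the size of a largest set of observed vertices with few ancestral relations among them. We show that the children of each hidden vertex can be specified with about $x$ bits, and that the whole ancestral order can be specified with about $x(p-x)$ bits. Using the cheaper description gives the following bound, proven in Appendix E.

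**Proposition 5.** *Let $\kappa=\min\{K,\lfloor p/2\rfloor\}$. Then, uniformly in $K$,*
$$\log N(p,K,p^2)\le\kappa(p-\kappa)+O(p^{7/4}\log p).$$

### 4.3 Lower Bounds

The lower bounds come from large families of models in which almost every test reports dependence. They are proven in Appendix F.

**Proposition 6.** *Let $q\ge p^2$.*

*(a) For every $K\ge0$, we have $\log N(p,K,q)\ge p\log(p/\log q)-O(p)$.*

*(b) For $1\le k\le\min\{K-2,\,p-2\}$, we have $\log N(p,K,q)\ge k(p-k-3-\log q)$.*

*Both bounds hold even if we require only that some candidate be correct, and only for faithful Gaussian distributions.*

Together, these propositions give our second main result.

**Theorem 2 (Optimal Exponent).** *Let $q=q(p)$ satisfy $p^2\le q\le2^{p^{o(1)}}$, and let $\kappa=\min\{K,\lfloor p/2\rfloor\}$. As $p\to\infty$, uniformly in $K\ge0$,*
$$\log N(p,K,q)=(1+o(1))\max\{p\log p,\ \kappa(p-\kappa)\}.$$
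*In particular, for $K=K(p)$, a search space of size $(p!)^{1+o(1)}$ with budget $q$ exists if and only if $K\le(1+o(1))\log p$.*

*Proof.* Proposition 6(a) gives $\log N\ge(1-o(1))p\log p$. Proposition 6(b) with $k=\kappa-2$ gives
$$\log N\ge\kappa(p-\kappa)-2p-\kappa(1+\log q),$$
and this inequality is trivial for $\kappa\le2$. Since $\log q=o(p)$ and $p-\kappa\ge p/2$, the lower bound follows.

For the upper bound, suppose first that $K\le p^{7/8}$, and let $\mu=\max\{K,\log p\}$. Proposition 4 gives $\log N\le p\mu+O(p\log\mu)=(1+o(1))p\mu$. In this range, $Kp=(1+o(1))\kappa(p-\kappa)$. If $K>p^{7/8}$, then $\kappa(p-\kappa)=\Omega(p^{15/8})$, which dominates the error term in Proposition 5.

The last statement follows from $\log p!=(1+o(1))p\log p$. ∎

## 5 DISCUSSION

With polynomially many tests per candidate, Theorem 2 identifies three regimes. Up to $\log_2p$ latent variables, the optimal exponent is asymptotically that of permutations. From there to $p/2$, it is asymptotically $K(p-K)$. It reaches the exponent of all posets only when $K\ge(1/2-o(1))p$. By Proposition 1, a subquadratic exponent cannot be obtained by restricting the poset map, even for $K=1$.

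These are worst-case statements about the size of the search space under an exact oracle. Our hard instances are dense, and sparse graphs can admit much smaller spaces. We give no finite-sample guarantees or experiments, and we do not address the conjecture of Bernstein et al. on greedy search over posets. Also, the DAG $D_{\sigma,\lambda}$ of Proposition 3 is only one explanation of the observed independences. As Example 1 shows, its labels need not be those of the data-generating DAG.

Two questions seem natural. The first is whether labeled permutations admit local moves that make greedy search consistent under faithfulness, as is the case for $K=0$. The second is to find the next term in Theorem 2. For $K$ near $\log p$ and polynomial budgets, our bounds on $\log N$ differ by $O(p\log\log p)$.

# APPENDIX

## A Proof of Proposition 1

We begin with a standard observation, which is also used in Appendix C.

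**Lemma 2.** *Let $\langle i,\dots,k,j\rangle$ be an unshielded triple or a discriminating path for $k$ in a DMAG, and let $S$ m-separate $i$ and $j$. Then $k$ is a collider on the path if and only if $k\notin S$.*

*Proof.* Every vertex strictly between $i$ and $k$ lies in $S$. Otherwise, let $w$ be the first one that does not. The subpath from $i$ to $w$, followed by $w\to j$, would then be m-connecting. So the path can be blocked only at $k$. It is open if $k$ is a collider in $S$ or a noncollider outside $S$. ∎

*Proof of Proposition 1.* We may assume $p\ge6$. Let $n=\lfloor p/6\rfloor$ and $m=p-3n-2$. Name the observed vertices $y_i,a_i,x_i$ for $1\le i\le n$, $b_j$ for $0\le j\le m$, and $z$. For $R\subseteq\{1,\dots,n\}\times\{1,\dots,m\}$, let $D_R$ have the edges
$$y_i\to a_i\to x_i\leftarrow z\quad\text{for all }i,\qquad x_i\to b_j\quad\text{for }(i,j)\in R,$$
and one hidden parent of all the $a_i$ and all the $b_j$. By (F2) and (F4), some $\mathbb P$ is faithful to $M(D_R)$. Suppose that $H=G_\pi$ is Markov equivalent to $M(D_R)$. We show that $\pi$ determines $R$.

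If $u$ and $v$ are adjacent in $M(D_R)$, then they are dependent given every set. They are therefore adjacent in both $AG(\pi)$ and $AG(\tau)$, where $\tau$ is the ancestral order of $AG(\pi)$. Every relation of $\tau$ holds in $\pi$. Conversely, $u<_\pi v$ gives $u\to v$ in $AG(\pi)$, and hence $u<_\tau v$. Thus an edge of $H$ is directed as $u\to v$ exactly when $u<_\pi v$.

We now apply Lemma 2 to four kinds of unshielded triples of $H$.

1. If $(i,j)\notin R$, then $y_i$ has no parents and is not an ancestor of $b_j$ in $D_R$, so $\emptyset$ separates them. Hence $a_i$ is a collider on $\langle y_i,a_i,b_j\rangle$, and $a_i\not<_\pi b_j$. Taking $j=0$ shows that the edge between $y_i$ and $a_i$ always has an arrowhead at $a_i$.
2. The set $\{a_i,z\}$ of parents of $x_i$ separates $y_i$ from $x_i$. Hence $a_i$ is a noncollider on $\langle y_i,a_i,x_i\rangle$, and $a_i\to x_i$ in $H$.
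3. The empty set separates $a_i$ from $z$. Hence the edge between $z$ and $x_i$ has an arrowhead at $x_i$.
4. The set of all $a$- and $x$-vertices separates $z$ from $b_j$, since each path is blocked at its first or second interior vertex. If $(i,j)\in R$, then $x_i$ is therefore a noncollider on $\langle z,x_i,b_j\rangle$, and $x_i\to b_j$ in $H$.

It follows that $a_i<_\pi b_j$ if and only if $(i,j)\in R$. Hence $\log|\mathcal F|\ge nm=p^2/12-O(p)$. ∎

## B Proof of Proposition 2

Fix disjoint $A,B,S\subseteq V$. In a DAG on $V\cup L$, let $W=\operatorname{an}(A\cup B\cup S)$. The *block* of $w\in W$ is $(\{w\}\cup\operatorname{pa}(w))\setminus S$. By (F1), $A$ and $B$ are d-connected given $S$ exactly when there is a sequence of blocks, with consecutive blocks intersecting, whose first block meets $A$ and whose last meets $B$. Blocks that contain a common hidden vertex can be replaced by their union without affecting this condition.

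Start with a DAG witnessing that the given DMAG is $K$-latent, and add isolated hidden vertices if necessary. Fix a topological order. We modify the DAG in three steps. Each preserves this order and, for all $A,B,S$, the condition above.

**Step 1.** Take the hidden vertices $h$ in topological order. For each parent $z$ of $h$, delete $z\to h$ and add $z\to c$ for every child $c$ of $h$.

Such a change preserves $W$, since a directed path to $V$ through $h$ continues through a child of $h$. It affects only the blocks of $h$ and its children, all of which contain $h$. If $h\notin W$, none of these blocks is present. If $h\in W$, then some child of $h$ is in $W$, so their union is unchanged. Earlier hidden vertices gain no parents, so at the end no hidden vertex has a parent.

**Step 2.** Suppose that $w\ne v$ are observed, that $w\in\operatorname{an}(v)$, and that they have a common hidden parent $h$. If $z\in\operatorname{pa}(w)\setminus\operatorname{pa}(v)$, whether observed or hidden, add $z\to v$. Repeat as long as possible.

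Such a change preserves all ancestral relations and affects only the block of $v$. If $v\in W$, then $w\in W$. The blocks of $v$ and $w$ both contain $h$, and their union is unchanged. At the end of this step, for distinct observed $w,v$,
$$w\in\operatorname{an}(v)\ \text{ and }\ \lambda(w)\cap\lambda(v)\ne\emptyset\quad\Longrightarrow\quad\operatorname{pa}(w)\subseteq\operatorname{pa}(v).\tag{1}$$

**Step 3.** Delete every edge $u\to v$ within $V$ for which $\lambda(u)\cap\lambda(v)\neq\emptyset$. Take the vertices $v$ in topological order, and for each $v$ take the vertices $u$ in reverse order.

When $u\to v$ is deleted, we still have $\operatorname{pa}(u)\subseteq\operatorname{pa}(v)$. Indeed, this held by (1), and $v$ has so far lost only parents later than $u$. If $v\notin W$, the deletion changes neither $W$ nor any block. So let $v\in W$. A directed path that uses $u\to v$ and does not start at $u$ can bypass $u$. Hence the only vertex that can leave $W$ is $u$.

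- If $u$ stays in $W$, then the blocks of $u$ and $v$ share a hidden vertex, and their union is unchanged.
- If $u$ leaves $W$, then $u\notin A\cup B\cup S$, and $v$ was its only child in $W$. Merge the old blocks of $u$ and $v$. The result is the new block of $v$ together with $u$, and no other block contains $u$. Removing $u$ therefore does not affect the condition.

The final DAG satisfies (N1) by construction. Step 3 changes no label and creates no ancestral relation, so (1) gives (N2). In the situation of (N3), the edge $u\to v$ was present after Step 2 by (1). It survives Step 3 because $\lambda(u)\cap\lambda(v)=\emptyset$. The proposition now follows from (F2). ∎

## C Proofs of Lemma 1 and Proposition 3

*Proof of Lemma 1.* The first claim follows from (F2) and the Markov property.

Suppose that $H$ passes the check. Vertices adjacent in $G^*$ are dependent given every set, so they are adjacent in $H$. Hence $|H|\ge|G^*|$, and in case of equality the skeletons agree.

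In that case, consider an unshielded triple $\langle i,k,j\rangle$, or a path $\langle i,\dots,k,j\rangle$ that is discriminating for $k$ in both graphs. The set $S=\operatorname{an}_H(\{i,j\})\setminus\{i,j\}$ m-separates $i$ and $j$ in $H$ by (F2). It also does so in $G^*$, by the check and restricted faithfulness. By Lemma 2, the two graphs agree on whether $k$ is a collider. They are Markov equivalent by (F3). ∎

The separation argument in the next proof is a form of the ordered local Markov property of Richardson (2003).

*Proof of Proposition 3.* We use induction along $\sigma$. Suppose that the graph built on $\operatorname{pre}(v)$ is the subgraph of $D$ induced on that set. By (N2), no vertex of $T_v$ is an ancestor of $v$ in $D$.

Let $u$ be an observed parent of $v$ in $D$. Then $u\notin\operatorname{de}(T_v)$, and $u\notin C_v$ by (N1). So the algorithm tests $u$. Since $u$ and $v$ are adjacent in $M(D)$, they are adjacent in $G^*$. The test reports dependence, and the edge is added.

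Now let $u$ be a tested vertex that is not a parent of $v$. By the Markov property, it suffices to show that $S=S(u,v)$ d-separates $u$ and $v$ in $D$.

Since $u\notin C_v$, condition (N3) shows that no vertex of $\operatorname{ch}(u)\cap C_v$ is an ancestor of $v$. Hence the set
$$Y=\operatorname{de}\big(T_v\cup(\operatorname{ch}(u)\cap C_v)\big)\subseteq\operatorname{pre}(v)$$
contains no ancestor of $v$. It does not contain $u$ either, because $u\notin\operatorname{de}(T_v)$ and $D$ is acyclic. As $Y$ is closed under descendants within $\operatorname{pre}(v)$, the set
$$U=S\cup\{u,v\}=(\operatorname{pre}(v)\setminus Y)\cup\{v\}$$
contains all of its observed ancestors.

Consider the blocks of Appendix B for $\{u\}$, $\{v\}$ and $S$. We claim that every block meeting $Z=\{v\}\cup\lambda(v)$ is contained in $Z$.

The block of a hidden vertex is a singleton. The block of $v$ is $Z$, because its observed parents lie in $S$. Let $w\in U\setminus\{v\}$ have a block that meets $Z$. Since $w$ precedes $v$, this means that $w\in C_v$. In particular $w\neq u$, so $w\in S$. Since $w\notin Y$, we have $\lambda(w)\subseteq\lambda(v)$ and $u\notin\operatorname{pa}(w)$. Thus all observed parents of $w$ lie in $S$, and its block is $\lambda(w)\subseteq Z$.

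This proves the claim. Since $u\notin Z$, no sequence of blocks joins $v$ to $u$. ∎

## D Proof of Proposition 4

We convert vertex weights into positions in $[0,1]$ using the transfer map of Stanley (1986). Kahn and Kim (1995) used the same correspondence to count linear extensions.

Let $D$ be a normal DAG with labeling $\lambda$. We show that it has a topological order $\sigma$ with $(\sigma,\lambda)$ coarse. By Proposition 3, the proof of Theorem 1 then applies unchanged.

By (N2), any two labels on a directed path within $V$ are nested or disjoint. A family of subsets of a $K$-element set with this property is laminar, so it has at most $2K+1$ members. Give each $v\in V$ the weight $1/m_v$. The vertices with any one label have total weight $1/(2K+1)$. Hence every directed path within $V$ has weight at most 1.

Let $y_v$ be the largest weight of such a path ending at $v$, and put $t_v=\lfloor m_vy_v\rfloor$. Since $1/m_v\le y_v\le1$, we have $t_v\in\{1,\dots,m_v\}$. If $u\to v$, then
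$$\frac{t_u}{m_u}\le y_u\le y_v-\frac1{m_v}<\frac{t_v}{m_v}.$$
Sorting by $t_v/m_v$ therefore gives a topological order.

It remains to count. For $A\subseteq L$, let $n_A(\lambda)$ be the number of vertices with label $A$. Using $n^n\le e^nn!$, with $0^0=1$, the number of coarse labeled permutations is at most
$$\sum_\lambda\prod_{v\in V}m_v=(2K+1)^p\sum_\lambda\prod_An_A(\lambda)^{n_A(\lambda)}\le\big(e(2K+1)\big)^p\sum_\lambda\prod_An_A(\lambda)!\,.$$
The last sum counts the ways to distribute $p$ distinct objects among $2^K$ ordered lists. Inserting the objects one at a time shows that it equals $2^K(2^K+1)\cdots(2^K+p-1)$, which is at most $(p+2^K)^p$. ∎

## E Proof of Proposition 5

We may assume that $p$ is large. Put
$$s=\lceil p^{1/4}\rceil\ge4,\qquad m=2s^2p,\qquad t=\lceil\sqrt m\,\rceil,$$
so that $m=O(p^{3/2})$ and $t=O(p^{3/4})$.

A *sketch* $Q$ is a directed graph on $V$ with no loops and at most $p^2/s$ arcs, each marked $+$ or $-$. The number of sketches is at most $(2p^2+1)^{p^2/s}=2^{O(p^{7/4}\log p)}$. For each sketch, fix a largest set $X_Q\subseteq V$ that spans fewer than $sp$ arcs. Write
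$$x=|X_Q|,\qquad \eta=x+(p/s)\log(p+1).$$
These numbers do not depend on the marks.

A set $S\subseteq V$ *obeys* $Q$ if, for every arc $(w,v)$ with $w\in S$, we have $v\in S$ exactly when the arc is marked $+$. The first lemma uses the counting method of Kleitman and Winston (1982).

**Lemma 3.** *At most $2^\eta$ sets obey $Q$.*

*Proof.* Let $S$ obey $Q$, and start with $U=V$. While some vertex of $U$ has at least $s$ out-neighbors in $U$, select the first such vertex $w$ in a fixed order and remove it from $U$. If $w\in S$, also remove its out-neighbors. Their membership in $S$ is determined by the marks.

Let $T$ be the set of selected vertices that lie in $S$. Then $|T|\le p/s$, so there are at most $(p+1)^{p/s}$ choices of $T$. The set $T$ determines the whole run, and hence the final set $U$ and $S\setminus U$. The final $U$ spans fewer than $sp$ arcs, so there are at most $2^x$ choices of $S\cap U$. ∎

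Say that a poset $\pi$ *fits* $Q$ if $w<_\pi v$ for every arc $(w,v)$ of $Q$, and $X_Q$ contains fewer than $m$ pairs $w<_\pi v$.

**Lemma 4.** *Every poset on $V$ fits some sketch, and the marks of that sketch can be prescribed for each comparable pair.*

*Proof.* Keep each pair $w<_\pi v$ as an arc independently with probability $1/s$, with its prescribed mark. By Markov's inequality, more than $p^2/s$ arcs are kept with probability at most $1/2$.

A set containing at least $m$ comparable pairs spans at least $2sp$ arcs in expectation. By the Chernoff bound, it spans fewer than $sp$ arcs with probability at most $e^{-sp/4}\le e^{-p}$. Since $2^pe^{-p}<1/2$, some outcome is a sketch in which all such sets span at least $sp$ arcs. For this sketch, $X_Q$ contains fewer than $m$ comparable pairs. ∎

**Lemma 5.** *At most $2^{x(p-x)+O(p^{7/4}\log p)}$ posets fit $Q$.*

*Proof.* Let $\pi$ fit $Q$, and write $X=X_Q$. Every up-set of $\pi$ obeys the sketch obtained from $Q$ by marking all arcs $+$. By Lemma 3, the up-sets therefore belong to a list of at most $2^\eta$ sets that depends only on $Q$. The down-sets of $\pi$ are complements of sets in this list.

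Call $v\notin X$ *low* if fewer than $t$ elements of $X$ lie below it, and *high* otherwise. Fewer than $t$ elements of $X$ lie above a high vertex, since otherwise $X$ would contain at least $t^2\ge m$ comparable pairs. Record the following:

- the relations within $X$, and which vertices outside $X$ are low;
- for each low $v$, its up-set $\{w:w\ge_\pi v\}$ and the elements of $X$ below it;
- for each high $v$, its down-set $\{w:w\le_\pi v\}$ and the elements of $X$ above it.

This records every relation with an endpoint in $X$. If $u<_\pi v$ are both outside $X$, then $u$ is low or $v$ is high, since a vertex outside $X$ above a high vertex is high. That relation is also recorded. Hence the record determines $\pi$. The number of records is at most
$$(p^2+1)^m\big(2\cdot2^\eta(p+1)^t\big)^{p-x}=2^{x(p-x)+O(p^{7/4}\log p)}.\qquad∎$$

*Proof of Proposition 5.* For each sketch $Q$, we include one of two families of candidates.

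*Case 1: $K\le p-x$.* Include Algorithm 1 for every $(\sigma,\lambda)$ such that each of the $K$ sets $\{v:h\in\lambda(v)\}$ obeys $Q$. By Lemma 3, the number of these candidates is at most $p!\,2^{K\eta}=2^{Kx+O(p^{7/4}\log p)}$.

*Case 2: $K>p-x$.* Include one candidate for each poset $\pi$ that fits $Q$. It computes $AG(\pi)$ and returns it if it is a DMAG that passes the check. Otherwise it returns a complete DAG. Lemma 5 bounds the number of these candidates.

In both cases, the main term in the exponent is $kx$, where $k=\min\{K,p-x\}$. Since $k\le K$ and $x\le p-k$, we have $kx\le k(p-k)\le\kappa(p-\kappa)$. Summing over all sketches gives the stated size.

Every candidate makes at most $p(p-1)$ tests and returns a graph that passes the check. By Lemma 1, it remains to show that some candidate is correct.

Let $\mathbb P$ be restricted-faithful to a $K$-latent $G^*$. Take a normal DAG $D$ from Proposition 2, with labeling $\lambda$ and ancestral order $\pi$ on $V$. Mark a pair $w<_\pi v$ with $+$ if $\lambda(w)\subseteq\lambda(v)$, and with $-$ otherwise. By Lemma 4, $\pi$ fits a sketch $Q$ with these marks.

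By (N2), the two labels on an arc marked $-$ are disjoint. Hence every set $\{v:h\in\lambda(v)\}$ obeys $Q$. If $Q$ is in Case 1, Proposition 3 therefore gives a candidate that computes $M(D)$. If $Q$ is in Case 2, the candidate for $\pi$ computes $AG(\pi)$. This graph equals $M(D)$ by (F2), the Markov property, and the dependence of adjacent vertices. In either case, $M(D)$ passes the check and is returned. ∎

## F Proof of Proposition 6

A *separation* of a DMAG is an unordered pair $\{i,j\}$ together with a set that m-separates $i$ and $j$.

**Lemma 6.** *Suppose there are $n$ pairwise inequivalent $K$-latent DMAGs, each with at most $r$ separations. Choose a faithful Gaussian distribution for each, using (F2) and (F4). If a family of candidates with budget $q$ contains a correct candidate for each of these distributions, then it has at least $n/(q+1)^r$ members.*

*Proof.* We may assume that no candidate repeats a test. On each of the chosen distributions, a candidate receives the answer "independent" at most $r$ times. Since it is deterministic, the positions of these answers determine its run and its output. There are at most $\sum_{i\le r}\binom qi\le(q+1)^r$ sets of positions. Each candidate is therefore correct for at most $(q+1)^r$ of the graphs. ∎

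*Proof of (a).* Let $b=\lceil\log q\rceil\ge2$. The claim is trivial if $b>p$. Otherwise, let $r=\lfloor p/b\rfloor$, and consider the ordered partitions of $V$ into $r$ parts of size $b$ followed by a remainder, which may be empty. There are at least $p!/b^p$ of them.

Given such a partition, order $V$ part by part, using a fixed order within each part. Form the complete DAG in this order. Then delete the edge between the last two vertices of each of the $r$ full parts.

For each deleted edge, every earlier vertex is a common parent of its endpoints, and every later vertex is a common child. So the only possible separating set is the set of earlier vertices, and this set does separate them. The DAG has exactly $r$ separations, and they determine the partition. By Lemma 6,
$$\log N\ge\log p!-p\log b-(p/b)\log(q+1)=p\log(p/\log q)-O(p).\qquad∎$$

*Proof of (b).* We may assume that $p-k-3-\log q>0$. Partition $V$ into sets $A$, $B$ and $\{c\}$, with $|B|=k$ and $|A|=p-k-1$. Choose distinct sets $S_b\subseteq A$ for $b\in B$. Define a DAG with $k+2$ hidden vertices as follows:

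- a hidden vertex $\alpha$ has children $A\cup\{c\}$;
- a hidden vertex $\beta$ has children $B$;
- for each $b\in B$, a hidden vertex $h_b$ has children $\{b\}\cup(A\setminus S_b)$;
- there is an edge $a\to b$ whenever $a\in S_b$.

Apart from the pairs $\{c,b\}$ with $b\in B$, every pair of observed vertices has an edge or a common hidden parent, and so cannot be separated. We claim that $S_b$ is the only subset of $V$ that separates $c$ from $b$.

First, $S_b$ does separate them. The set $S_b\cup\{c,b\}$ contains all its observed ancestors. In the terminology of Appendix B, the block of $b$ is $\{b,\beta,h_b\}$, and it is disjoint from the blocks of $c$ and of the vertices in $S_b$.

Conversely, let $S$ separate $c$ from $b$. For $a\in S_b$, the path $c\leftarrow\alpha\to a\to b$ forces $a\in S$. For $a\in A\setminus S_b$, the path $c\leftarrow\alpha\to a\leftarrow h_b\to b$ forces $S$ to contain no descendant of $a$. In particular, $S\cap A=S_b$.

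Suppose that $S$ contains some $b'\in B$. Then no parent of $b'$ lies in $A\setminus S_b$, so $S_{b'}\subseteq S_b$. The two sets are distinct, so there is some $a\in S_b\setminus S_{b'}$. The path
$$c\leftarrow\alpha\to a\leftarrow h_{b'}\to b'\leftarrow\beta\to b$$
is then open given $S$, which is a contradiction. Hence $S=S_b$.

Each model therefore has exactly $k$ separations, and they determine the tuple $(S_b)_{b\in B}$. Our assumption gives $2^{|A|-1}>2q\ge k$, so there are at least $2^{(|A|-1)k}$ tuples of distinct sets. By Lemma 6 and $q+1\le2q$,
$$\log N\ge k(p-k-2)-k(1+\log q)=k(p-k-3-\log q).\qquad∎$$
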